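# Input gradients of kernel surrogates: the ReLU tangent kernel has the slope of the conjugate kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel machines built from the empirical Neural Tangent Kernel (NTK) or Conjugate Kernel (CK) serve as surrogates for neural networks, and they are usually compared through their values. We ask what their input gradients are. For a wide ReLU network with $L$ hidden layers and inputs on a sphere, we prove that the gradient of the empirical NTK does not approach the gradient of its infinite width limit. It approaches $L+1$ times the gradient of the CK. Differentiating an NTK surrogate therefore returns the gradient of a smoothed copy of it, in which harmonics of degree $k\ge1$ on the $d$-sphere are damped by a factor of order $d/(k(k+d))$.

In function regression, the NTK surrogate converges to the target while its gradient converges to the wrong limit, for every non-constant smooth target. The CK surrogate recovers both. In logistic regression, we give problems on which both surrogates have robust accuracy close to zero, yet a projected gradient attack of any length reports robust accuracy close to one for the NTK.

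**Keywords:** Neural Tangent Kernel, Conjugate Kernel, Automatic differentiation, Function regression, Logistic regression, Gradient masking

## 1 Introduction

A wide neural network behaves during training like a kernel machine built on its NTK [2, 3], and the empirical NTK of a finite network is now a common surrogate for that network [4]. Qadeer et al. [1] proposed the cheaper CK in its place, and compared the test losses of the two kernels under monotonicity or Lipschitz hypotheses. They observed that the NTK features of a ReLU network are discontinuous while the CK features are not, and suggested that this could expose NTK surrogates to adversarial attacks.

An NTK surrogate thus varies in two ways: through its slope inside each activation region, and through jumps between regions. Gradient attacks and saliency maps see only the slope. How much of the variation does the slope carry?

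Existing theory does not answer this. The values of the empirical NTK are known to converge [2, 5, 6], and the regularity and spectra of the limiting kernels are understood [7, 8, 9], but discontinuous functions can converge uniformly without their slopes doing so. Haim et al. [10] met the flatness of the ReLU derivative in practice and replaced it by a sigmoid. Misleading gradients are also a known hazard in robustness evaluation [11]. Gradient attacks do succeed on lazily trained networks [12], and attacks computed from the NTK transfer to them [13]. Yet Loo et al. [14] measured $76\%$ robust accuracy after adversarial training on a frozen empirical NTK, against $52\%$ for ordinary adversarial training, and offered only tentative explanations. We know of no earlier work that identifies the limit of the slope.

In this article we identify it at every depth and find that it is given by the CK (Theorem 4.1). We determine the resulting smoothing operator up to dimension-free constants (Theorem 4.2). We then show that it makes NTK slopes inconsistent in regression (Theorem 5.1), already at nearly minimal width for one hidden layer (Theorem 5.2), and that it can defeat gradient attacks almost completely (Theorem 6.1). Section 7 gives closed forms for shallow networks, including an exact identity for arbitrary trained weights.

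## 2 Preliminaries

Let $\mathbb S$ be the unit sphere in $\mathbb R^{d+1}$, $d\ge1$, with its uniform probability measure, gradient $\nabla$ and Laplacian $\Delta$. Let $P_x$ be the projection onto $x^\perp$. With $\sigma(s)=\sqrt2\max(s,0)$, width $n\ge3$ and bias scale $\beta\ge0$, the network is
$$z^{(0)}=x,\qquad y^{(l)}=W^{(l)}z^{(l-1)}+\beta b^{(l)},\qquad z^{(l)}=n^{-1/2}\sigma(y^{(l)}).$$
Here $y^{(l)}\in\mathbb R^n$ for $1\le l\le L$, and the output is the scalar $y^{(L+1)}$. Write $A^{(l)}=[W^{(l)}\ b^{(l)}]$. The initial parameters $\theta_0$ are independent standard Gaussians. Given $\eta\ge0$, call $\theta$ *admissible* if $\max_l\|A^{(l)}-A_0^{(l)}\|_{\rm op}\le\eta\sqrt n$, and set
$$\varepsilon=\eta+\frac{d\ln n}{n}.$$
Admissible parameters may depend on the training data. Lazy training, in which the parameters move a bounded distance, has $\eta=O(n^{-1/2})$.

The gates are $\Gamma^{(l)}=\operatorname{diag}\sigma'(y^{(l)})$, with $\sigma'(0)=0$. The backward pass is
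$$u^{(L+1)}=1,\qquad g^{(l)}=W^{(l+1)\top}u^{(l+1)},\qquad u^{(l)}=n^{-1/2}\Gamma^{(l)}g^{(l)}.$$
As in [1, Appendix A], the empirical kernels are
$$\begin{aligned}\mathrm{CK}(x,x')&=\beta^2+z^{(L)}(x)\cdot z^{(L)}(x'),\\ \mathrm{NTK}(x,x')&=\sum_{r=1}^{L+1}\big(\beta^2+z^{(r-1)}(x)\cdot z^{(r-1)}(x')\big)\,u^{(r)}(x)\cdot u^{(r)}(x').\end{aligned}\tag{1}$$

Their limits are functions of $t=x\cdot x'$. Let
$$\kappa_0(w)=1-\frac{\arccos w}{\pi},\qquad \kappa_1(w)=w\kappa_0(w)+\frac{\sqrt{1-w^2}}{\pi},$$
so that $\kappa_1'=\kappa_0$. If $(Y,Y')$ is a centred Gaussian pair with variances $a,b$ and correlation $w$, then [15]
$$\mathbb E\,\sigma'(Y)\sigma'(Y')=\kappa_0(w),\qquad \mathbb E\,\sigma(Y)\sigma(Y')=\sqrt{ab}\,\kappa_1(w).\tag{2}$$
Put $q_l=1+(l+1)\beta^2$, $\Sigma_0=\beta^2+t$, and
$$\Sigma_l=\beta^2+q_{l-1}\kappa_1(\Sigma_{l-1}/q_{l-1}),\qquad G_l=\kappa_0(\Sigma_{l-1}/q_{l-1}),\qquad B_r=\prod_{l=r}^LG_l.$$
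The limiting CK and NTK are $\Sigma=\Sigma_L$ and $\Theta=\sum_{r=1}^{L+1}\Sigma_{r-1}B_r$.

On spherical harmonics of degree $k$, the operator $-\Delta$ has eigenvalue $\Lambda_k=k(k+d-1)$. We write $\mu_k(K)$ for the corresponding eigenvalue of a kernel $K(x\cdot x')$. Recall that $\mu_k(t^j)$ is non-negative, vanishes for $j<k$, and is positive for $j=k$.

Unless stated otherwise, the constants $C,c>0$ and those in $O(\cdot)$ and $\asymp$ depend only on $L$ and $\beta$.

## 3 Problem formulation

For a function $h$ built from the network, define its *slope* $Dh(x)$ as its gradient on $\mathbb S$ with the gates held fixed. This is what automatic differentiation returns. It is also the classical gradient of $h$ away from finitely many hyperplanes.

For a unit vector $v\perp x$, let
$$\dot z^{(0)}=v,\qquad \dot y^{(l)}=W^{(l)}\dot z^{(l-1)},\qquad \dot z^{(l)}=n^{-1/2}\Gamma^{(l)}(x)\dot y^{(l)}.$$
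The vectors $u^{(r)}$ depend on $x$ only through the gates. The slopes in the first argument are therefore
$$\begin{aligned}v\cdot D\,\mathrm{CK}&=\dot z^{(L)}\cdot z^{(L)}(x'),\\ v\cdot D\,\mathrm{NTK}&=\sum_{r=1}^{L+1}\big(\dot z^{(r-1)}\cdot z^{(r-1)}(x')\big)\,u^{(r)}(x)\cdot u^{(r)}(x').\end{aligned}\tag{3}$$
For the limiting kernels, the chain rule gives $\Sigma_l'=G_1\cdots G_l$. Hence
$$\Sigma_{r-1}'B_r=\Sigma'\quad\text{for every }r,\qquad \Theta'=(L+1)\Sigma'+\sum_{r=1}^L\Sigma_{r-1}B_r'.\tag{4}$$
We will show that the $r$-th term in (3) tends to $(v\cdot x')\Sigma'_{r-1}B_r$. Each layer then contributes one copy of the CK gradient, and the last sum in (4) is carried entirely by jumps.

To describe the effect on surrogates, let $\beta>0$ and let $\mathcal A$ be the operator that multiplies harmonics of degree $k$ by
$$m_k=(L+1)\,\mu_k(\Sigma)/\mu_k(\Theta).$$
Both eigenvalues are positive by Lemma 4.2 below. For any nodes $x_i$ and coefficients $\alpha_i$,
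$$\mathcal A\sum_i\alpha_i\Theta(x\cdot x_i)=(L+1)\sum_i\alpha_i\Sigma(x\cdot x_i).\tag{5}$$

## 4 The slope of the NTK

### 4.1 Two lemmas

The first lemma treats fixed inputs. Its backward step uses Gaussian conditioning, as in [5, 16].

**Lemma 4.1.** *Let $\theta=\theta_0$. Fix $x,x',v\in\mathbb S$ with $v\perp x$, numbers $\tau,\rho\in(0,1]$, and $d\le s\le n/C$. Put $t=x\cdot x'$ and $\delta=\sqrt{s/n}$. With probability at least $1-Ce^{-s}$, the following hold for $1\le l\le L$.*

*(i) The vectors $z^{(l)},u^{(l)}$ at both inputs, and $\dot z^{(l)}$, have norm at most $C$. Up to errors $O(\delta^{1/2})$,*
$$\beta^2+z^{(l)}(x)\cdot z^{(l)}(x')=\Sigma_l(t),\qquad \dot z^{(l)}\cdot z^{(l)}(x')=(v\cdot x')\Sigma_l'(t),\qquad u^{(l)}(x)\cdot u^{(l)}(x')=B_l(t).$$

*(ii) At each input, at most $C(n\tau+s)$ entries of $y^{(l)}$ lie in $[-\tau,\tau]$.*

*(iii) The restrictions of $\dot y^{(l)}$, $g^{(l)}(x)$ and $g^{(l)}(x')$ to any set of at most $\rho n$ coordinates have norm at most $C\sqrt{n\rho\ln(e/\rho)+s}$.*

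**Proof.** We use three standard facts [17], each with failure probability $O(e^{-s})$:

- An average of $n$ independent variables of bounded sub-exponential norm is within $C\delta$ of its mean (Bernstein's inequality).
- A standard Gaussian matrix with $O(n)$ rows and columns has norm at most $C\sqrt n$.
- A standard Gaussian vector in $\mathbb R^j$ has norm at most $\sqrt j+\sqrt{2s}$.

*Forward pass.* Condition on the layers below $l$. The coordinates of $(y^{(l)}(x),y^{(l)}(x'),\dot y^{(l)})$ are independent copies of a centred Gaussian triple $(Y,Y',\dot Y)$. Let $a,b,w$ be as in (2).

Since $\kappa_1$ is Lipschitz, Bernstein's inequality and induction give the first relation in (i) with error $O(\delta)$, and likewise for the pairs $(x,x)$ and $(x',x')$. In particular $1/2\le a,b\le C$, so (ii) follows from Chernoff's bound. The same induction bounds $|\dot z^{(l)}|$. Since $\kappa_0$ is Hölder continuous of order $1/2$,
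$$n^{-1}\operatorname{tr}\Gamma^{(l)}(x)\Gamma^{(l)}(x')=\kappa_0(w)+O(\delta)=G_l(t)+O(\delta^{1/2}).\tag{6}$$

Let $p_l=\dot z^{(l)}\cdot z^{(l)}(x')$ and $p^0_l=\dot z^{(l)}\cdot z^{(l)}(x)$. Then $\mathbb E\dot YY'=p_{l-1}$ and $\mathbb E\dot YY=p^0_{l-1}$. Write $\dot Y=(p^0_{l-1}/a)Y+Z$, with $Z$ independent of $Y$. Gaussian integration by parts, conditionally on $Y$, gives
$$\mathbb E\,\sigma'(Y)\dot Y\sigma(Y')=p_{l-1}\kappa_0(w)+p^0_{l-1}\sqrt{b/a}\,\big(\kappa_1(w)-w\kappa_0(w)\big).\tag{7}$$
This is the conditional mean of $p_l$. Taking $x'=x$ shows that the conditional mean of $p_l^0$ is $p^0_{l-1}$. As $p_0^0=v\cdot x=0$, we get $p_l^0=O(\delta)$. Thus $p_l=p_{l-1}G_l(t)+O(\delta^{1/2})$, which proves the second relation.

*Backward pass.* Let $\mathcal F$ be generated by the hidden pre-activations at $x$ and $x'$. For $2\le l\le L$, let $\Pi_l$ project onto the span of $(z^{(l-1)}(x),\beta)$ and $(z^{(l-1)}(x'),\beta)$. With independent copies $E^{(l)}$ of $A^{(l)}$, set
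$$\tilde A^{(l)}=A^{(l)}(I-\Pi_l)+E^{(l)}\Pi_l,\qquad \tilde A^{(L+1)}=A^{(L+1)}.$$
Given the lower layers, $\tilde A^{(l)}$ is standard Gaussian and independent of $A^{(l)}\Pi_l$, which is the only part used by the two forward passes. By induction, the $\tilde A^{(l)}$ are independent of each other and of $\mathcal F$.

Define $\tilde g^{(l)},\tilde u^{(l)}$ by the backward pass with these matrices and the original gates. Condition on $\mathcal F$ and on all the $\tilde A^{(j)}$ except $\tilde A^{(l+1)}$. The coordinates of $(\tilde g^{(l)}(x),\tilde g^{(l)}(x'))$ are then independent centred Gaussian pairs. Their covariance is the Gram matrix of $\tilde u^{(l+1)}(x),\tilde u^{(l+1)}(x')$. Bernstein's inequality, (6) and downward induction give the claims of (i) for $\tilde u^{(l)}$.

The matrix $R_l=A^{(l)}-\tilde A^{(l)}=A^{(l)}\Pi_l-\tilde A^{(l)}\Pi_l$ is fixed under this conditioning. It has rank at most two and norm at most $C\sqrt n$. So $R_l^\top\tilde u^{(l)}$ is Gaussian with bounded covariance of rank at most two, and its norm is at most $C\sqrt s$. At either input,
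$$|g^{(l-1)}-\tilde g^{(l-1)}|\le|A^{(l)\top}(u^{(l)}-\tilde u^{(l)})|+|R_l^\top\tilde u^{(l)}|\le C|g^{(l)}-\tilde g^{(l)}|+C\sqrt s.$$
Since $g^{(L)}=\tilde g^{(L)}$, we obtain $|g^{(l)}-\tilde g^{(l)}|\le C\sqrt s$ and $|u^{(l)}-\tilde u^{(l)}|\le C\delta$. This completes (i).

Finally, $\dot y^{(l)}$ and $\tilde g^{(l)}$ are conditionally isotropic Gaussian with bounded variance. A union bound over the at most $\exp(n\rho\ln(e/\rho))$ coordinate sets gives (iii). ∎

The second lemma concerns the Taylor coefficients $[t^j]K$ of the limiting kernels. We follow the singularity analysis that Chen and Xu [9] applied to the NTK. Put
$$\phi_i=(1-t)^{i+1/2},\qquad S_1=\sum_{l=1}^Lq_{l-1}^{-1/2},\qquad S_2=\sum_{1\le r\le l\le L}q_{r-1}q_{l-1}^{-1/2}.$$

**Lemma 4.2.** *Let $\beta>0$. Then*
$$[t^j]\Sigma\asymp(j+1)^{-5/2},\qquad [t^j]\Theta\asymp(j+1)^{-3/2},$$
*and $(L+1)[t^j]\Sigma\le(1-c)[t^j]\Theta$ for $j\ge1$. Moreover, there are numbers $U_i,V_i$ such that, for every $J$, the $j$-th coefficients of*
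$$\Sigma-\sum_{i=1}^JU_i\phi_i\qquad\text{and}\qquad\Theta-\sum_{i=0}^JV_i\phi_i$$
*are $O_J(j^{-J-5/2})$. Here $U_1=2\sqrt2S_1/(3\pi)$ and $V_0=-\sqrt2S_2/\pi$.*

**Proof.** The functions $\kappa_0,\kappa_1$ have non-negative coefficients and positive constant terms. Hence so do all the $\Sigma_l$ and $G_l$. Because $\beta>0$ and $\kappa_0$ is not a polynomial, every coefficient of $G_1$ is positive. The same then holds for $\Sigma'=B_1$ and for $\Sigma_0B_1'$. By (4), all coefficients of $\Sigma$ and $\Theta$ are positive, and $(L+1)[t^j]\Sigma<[t^j]\Theta$ for $j\ge1$.

The coefficients of $\Sigma_l/q_l$ sum to one, and the first two are positive. So $|\Sigma_l/q_l|<1$ on the closed unit disc except at $t=1$. By induction, all our functions are analytic near every point of that disc other than $1$.

Near $t=1$, put $s=\sqrt{1-t}$. Both $\kappa_0(w)$ and $\kappa_1(w)$ are convergent power series in $\sqrt{1-w}$, with
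$$\kappa_0(w)=1-\tfrac{\sqrt2}{\pi}\sqrt{1-w}+\cdots,\qquad \kappa_1(w)=w+O(|1-w|^{3/2}).$$
Inductively, $1-\Sigma_l/q_l=s^2h_l(s)$ with $h_l$ analytic and $h_l(0)=1/q_l$. Its square root is again analytic in $s$, which continues the induction. In particular $G_l=1-\sqrt2\,s/(\pi\sqrt{q_{l-1}})+O(s^2)$. Integrating $\Sigma'=B_1$ and expanding $\Theta$, we find
$$\Sigma=q_L-s^2+U_1s^3+\cdots,\qquad \Theta=\Theta(1)+V_0s+\cdots.$$

Both functions are therefore analytic in a disc of radius greater than one, slit along $[1,\infty)$. For a function analytic there, a bound $O(|1-t|^a)$ near $1$ implies that the coefficients are $O(j^{-a-1})$ [18, Theorem VI.3]. Subtract the expansions through order $s^{2J+2}$, noting that even powers of $s$ are polynomials in $t$. This proves the last claim. The others follow from it, from the strict inequalities above, and from $[t^j]\phi_i\sim j^{-i-3/2}/\Gamma(-i-1/2)$. ∎

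### 4.2 The slope identity

**Theorem 4.1.** *Let $\beta\ge0$ and $\varepsilon\le1/C$. With probability at least $1-1/n$, for all admissible $\theta$ and all $x,x'\in\mathbb S$,*
$$|\mathrm{CK}-\Sigma|+|\mathrm{NTK}-\Theta|+|D\,\mathrm{CK}-\nabla_x\Sigma|\le C\varepsilon^{1/4}$$
*and*
$$\big|D\,\mathrm{NTK}(x,x')-(L+1)\,D\,\mathrm{CK}(x,x')\big|\le C\varepsilon^{1/4}.\tag{8}$$

**Proof.** Take a $1/n$-net of the triples $(x,v,x')\in\mathbb S^3$ with $v\perp x$, of size at most $(Cn)^{3(d+1)}$. Apply Lemma 4.1 at each net point with
$$s=C_1d\ln n,\qquad \tau=\varepsilon^{2/3},\qquad \rho=C_2\varepsilon^{2/3},$$
where $C_1$ and then $C_2$ are large. With probability at least $1-1/n$, its conclusions hold throughout the net and $\|A_0^{(l)}\|_{\rm op}\le C\sqrt n$ for all $l$. By (1), (3) and (4), the claimed bounds hold on the net at $\theta_0$.

Now compare an arbitrary triple and admissible $\theta$ with the nearest net point at $\theta_0$, and write $[\,\cdot\,]$ for differences. We count changed gates as in [19]. Since $\sigma$ is Lipschitz, $|[z^{(l)}]|\le C\varepsilon$ and $|[y^{(l)}]|\le C\varepsilon\sqrt n$. A gate changes only if its reference pre-activation lies in $[-\tau,\tau]$ or moves by at least $\tau$. The number of such gates is at most
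$$C(n\tau+s)+Cn\varepsilon^2/\tau^2\le\rho n.$$
With $\dot y^{(l)}$ and $g^{(l)}$ taken at the reference point,
$$\begin{aligned}|[\dot z^{(l)}]|&\le n^{-1/2}|[\Gamma^{(l)}]\dot y^{(l)}|+C|[\dot z^{(l-1)}]|+C\eta,\\ |[u^{(l)}]|&\le n^{-1/2}|[\Gamma^{(l)}]g^{(l)}|+C|[u^{(l+1)}]|+C\eta.\end{aligned}$$
By Lemma 4.1(iii), the first term on each right side is at most $C\varepsilon^{1/3}\sqrt{\ln(1/\varepsilon)}\le C\varepsilon^{1/4}$. Every factor in (1) and (3) thus changes by $O(\varepsilon^{1/4})$. The limiting expressions are Hölder continuous of order $1/2$ and change by $O(n^{-1/2})$. ∎

### 4.3 The smoothing operator

**Theorem 4.2.** *Let $\beta>0$.*

*(a) Uniformly in $d$ and $k$,*
$$m_k\asymp\frac{d}{d+\Lambda_k},\qquad\text{and}\qquad m_k\le1-c\quad\text{for }k\ge1.$$

*(b) For fixed $d$, we have $\Lambda_km_k\to(L+1)(d+1)S_1/S_2$ as $k\to\infty$.*

*(c) For fixed $d$, the map $\mathcal A:L^\infty\to C^1$ is bounded. If a sequence $h_j$ is bounded in $L^\infty$ and tends weakly to zero in $L^2$, then $\|\mathcal Ah_j\|_{C^1}\to0$.*

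**Proof.** (a) We compare with a model pair of kernels. Let $F=\sum p_jt^j$, with $p_0=p_1=1$ and $j(j-1)p_j=j^{-1/2}$ for $j\ge2$. On functions of $t$, the Laplacian is $(1-t^2)\partial_t^2-d\,t\,\partial_t$. Thus $Q=F-\Delta F/d$, computed term by term, has coefficients
$$[t^j]Q=(j+1)p_j+\frac{j(j-1)p_j-(j+2)(j+1)p_{j+2}}{d}\asymp(j+1)^{-3/2},$$
uniformly in $d\ge1$. Applying $1-\Delta/d$ to the partial sums of $F$ gives uniform convergence to $Q$, because $j(j-1)p_j\to0$. Hence $\mu_k(Q)=(1+\Lambda_k/d)\mu_k(F)$.

Since $\mu_k(t^j)\ge0$, inequalities between Taylor coefficients pass to eigenvalues with the same constants. Lemma 4.2 gives $\mu_k(\Sigma)\asymp\mu_k(F)$ and $\mu_k(\Theta)\asymp\mu_k(Q)$, which is the first claim. The second follows in the same way, since constant terms do not contribute when $k\ge1$.

(b) Constants may now depend on $d$. Rodrigues' formula and $k$ integrations by parts give the classical identity
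$$\mu_k\big((1-t)^\nu\big)=c_d\,2^\nu\,\Gamma(\nu+d/2)\,\frac{\Gamma(k-\nu)}{\Gamma(-\nu)\,\Gamma(k+d+\nu)}.$$
So $-\mu_k(\phi_0)\asymp k^{-d-1}$ for $k\ge1$. With $\nu=i+1/2$, it also gives
$$\frac{\mu_k(\phi_i)}{\mu_k(\phi_{i-1})}=-\frac{\nu(d+2\nu-2)}{\Lambda_k-\nu(\nu+d-1)}.\tag{9}$$
For large $j$, the coefficients of $\phi_{J+1}$ have one sign and dominate those of the remainders in Lemma 4.2. The eigenvalues of the remainders are therefore $O(|\mu_k(\phi_{J+1})|)$.

It follows that $\mu_k(\Sigma)/\mu_k(\phi_0)$ and $\mu_k(\Theta)/\mu_k(\phi_0)$ have asymptotic expansions in powers of $(1+\Lambda_k)^{-1}$. The second starts with $V_0\ne0$. Dividing, we get for every $J$
$$m_k=\sum_{i=1}^Jc_i(1+\Lambda_k)^{-i}+O_J\big((1+\Lambda_k)^{-J-1}\big).\tag{10}$$
By (9), $c_1=-\tfrac32(L+1)(d+1)U_1/V_0$, which is the stated limit.

(c) Choose $J$ with $2J+2>d/2+1$. The remainder in (10) maps $L^2$ into the Sobolev space $H^{2J+2}$, and so maps it compactly into $C^1$. For the other terms, use
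$$(1-\Delta)^{-i}=\frac1{(i-1)!}\int_0^\infty s^{i-1}e^{-s}e^{s\Delta}\,ds,\qquad \|\nabla e^{s\Delta}h\|_\infty\le\frac{\|h\|_\infty}{\sqrt{2s}}.\tag{11}$$
The gradient bound holds under non-negative Ricci curvature [20, Theorem 4.7.2]. For small $s_0$, the integral over $(0,s_0)$ has norm $O(\sqrt{s_0})$ from $L^\infty$ to $C^1$. The rest is compact from $L^2$ to $C^1$. This proves boundedness, and letting $s_0\to0$ proves the second claim. ∎

As $\beta\to0$, the constant in (b) tends to $2(d+1)$ at every depth.

**Corollary 4.1.** *Let $\beta>0$. On the event of Theorem 4.1, every surrogate $h=\sum_i\alpha_i\mathrm{NTK}(\cdot,x_i)$ satisfies*
$$\|Dh-\nabla\mathcal Ah\|_\infty\le C_d\,\varepsilon^{1/4}\|\alpha\|_1,\qquad \|Dh\|_2\le C\sqrt d\,\big(\|h\|_2+\varepsilon^{1/4}\|\alpha\|_1\big).$$

**Proof.** Let $\bar h=\sum_i\alpha_i\Theta(x\cdot x_i)$. By Theorem 4.1 and (5),
$$\|h-\bar h\|_\infty+\|Dh-\nabla\mathcal A\bar h\|_\infty\le C\varepsilon^{1/4}\|\alpha\|_1.$$
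The first bound now follows from Theorem 4.2(c). The second follows from Theorem 4.2(a), which gives $\Lambda_km_k^2\le Cd$. ∎

At large width, then, the slope of an NTK surrogate is bounded by the size of its values. This holds however rapidly the values oscillate and whichever loss produced $\alpha$.

**Remark 4.1.** The network itself is Lipschitz. Whenever its change during training converges uniformly to $\bar h$, the slope of that change converges to $\nabla\bar h$ in the sense of distributions. The slope of the surrogate converges instead to $\nabla\mathcal A\bar h$. Linearization can thus be asymptotically exact for values and wrong at leading order for input gradients.

## 5 Function regression

### 5.1 Preliminaries

In Sections 5 and 6 we take $\beta>0$, and constants in proofs may depend on $d$ and the target $f$. By the proof of Theorem 4.2(b), $\mu_k(\Theta)\asymp k^{-d-1}$ and $\mu_k(\Sigma)\asymp k^{-d-3}$, as expected from [8, 9]. The reproducing kernel Hilbert spaces are therefore
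$$\mathcal H_\Theta=H^{(d+1)/2}\subset C^0,\qquad \mathcal H_\Sigma=H^{(d+3)/2}\subset C^1.\tag{12}$$

Let $f$ be smooth. Consider sets of $N$ distinct nodes whose covering radius in $\mathbb S$ tends to zero. As in [1], let $f_{\rm CK}$ and $f_{\rm NTK}$ be the least-squares approximations from the empirical kernels. They interpolate $f$ when the Gram matrices are invertible. Let $\vartheta_N$ be the smallest eigenvalue among the Gram matrices of $\Sigma$ and $\Theta$. It is positive because all the $\mu_k$ are.

### 5.2 Approximation properties

**Theorem 5.1.** *Let $N\to\infty$, with admissible parameters and $N^2\vartheta_N^{-2}\varepsilon^{1/4}\to0$. Then, uniformly on $\mathbb S$ and in probability,*
$$f_{\rm CK}\to f,\qquad Df_{\rm CK}\to\nabla f,\qquad f_{\rm NTK}\to f,\qquad Df_{\rm NTK}\to\nabla\mathcal Af.$$
*Moreover, $\|\nabla\mathcal Af-\nabla f\|_2\ge c\|\nabla f\|_2$, where $c>0$ depends only on $L$ and $\beta$.*

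**Proof.** Let $K$ be $\Sigma$ or $\Theta$. The $K$-interpolant is the orthogonal projection of $f$ in $\mathcal H_K$ onto the span of the kernel sections at the nodes. By continuity of $K$, these spans approximate every kernel section, so the interpolants converge to $f$ in $\mathcal H_K$. By (12), they converge in $C^1$ for $\Sigma$ and uniformly for $\Theta$. In the latter case, their images under $\nabla\mathcal A$ converge uniformly by Theorem 4.2(c).

Let $H,\hat H$ be the limiting and empirical Gram matrices, and $\alpha,\hat\alpha$ the interpolation coefficients. Theorem 4.1 gives $\|\hat H-H\|_{\rm op}\le CN\varepsilon^{1/4}$, which is eventually below $\vartheta_N/2$. Hence
$$\|\hat\alpha\|_1\le CN/\vartheta_N,\qquad \|\hat\alpha-\alpha\|_1\le CN^2\vartheta_N^{-2}\varepsilon^{1/4}.$$
By Theorem 4.1 and (5), passing to the empirical kernel changes values and slopes by at most
$$C\big(\varepsilon^{1/4}\|\hat\alpha\|_1+\|\hat\alpha-\alpha\|_1\big),\tag{13}$$
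which tends to zero. Finally, if $f_k$ are the harmonic components of $f$, then
$$\|\nabla\mathcal Af-\nabla f\|_2^2=\sum_{k\ge1}(1-m_k)^2\Lambda_k\|f_k\|_2^2,$$
and Theorem 4.2(a) applies. ∎

For ReLU networks, the two-sided error comparisons of [1] therefore have no analogue for derivatives. The CK slope error vanishes, while the NTK slope error stays bounded below for every non-constant target.

Theorem 5.1 asks for a very large width. For one hidden layer, the effect is already present within logarithmic factors of the width $n\asymp N$ needed to interpolate. The proof uses the leverage score method for random features [21].

**Theorem 5.2.** *Let $L=1$, $d\ge2$ and $\theta=\theta_0$. Suppose also that the nodes are separated by at least $h=c_0N^{-1/d}$, with $c_0>0$ fixed. If $n/(N\ln^2N)\to\infty$, then $f_{\rm NTK}\to f$ and $Df_{\rm NTK}\to\nabla\mathcal Af$ in $L^2$, in probability.*

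**Proof.** Let $(w_j,b_j,a_j)$ be the input weights, bias and output weight of neuron $j$, and put $T_j=1+|w_j|^2+b_j^2+a_j^2$. By (1), $\mathrm{NTK}=n^{-1}\sum_jK_j$, where the $K_j$ are independent with mean $\Theta$. Each $K_j$ has $d+4$ features. Each feature is the indicator of a half-space times an affine function with coefficients $O(\sqrt{T_j})$.

Consider such a feature $\varphi$ with bounded coefficients. Smooth the indicator across the slab of half-width $h$ around its boundary. Then restore the values at the nodes in that slab with disjoint bumps of radius $h/2$. Derivatives of order $i$ of the result are $O(h^{-i})$ on a slab of measure $O(h)$, and bounded elsewhere. Its squared $H^i$ norm is thus $O(h^{1-2i})$ for each integer $i\ge1$. Interpolating between Sobolev norms and using (12), its squared $\mathcal H_\Theta$ norm is $O(h^{-d})=O(N)$.

If $\boldsymbol\varphi$ is the vector of nodal values, then $\boldsymbol\varphi^\top H^{-1}\boldsymbol\varphi$ is the least squared norm of an interpolant. With $H_j$ the Gram matrix of $K_j$, we conclude that
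$$M_j=H^{-1/2}H_jH^{-1/2}\succeq0,\qquad \mathbb EM_j=I,\qquad \operatorname{tr}M_j\le CNT_j.$$
For large $C'$, the terms with $T_j>C'\ln N$ contribute expected trace $o(1)$ to $n^{-1}\sum_jM_j$. The matrix Bernstein inequality [22] bounds the fluctuation of the remaining terms by $O(\sqrt{N\ln^2N/n})$ in probability. Thus
$$\|H^{-1/2}\hat HH^{-1/2}-I\|_{\rm op}\to0.\tag{14}$$

Let $\bar f$ be the $\Theta$-interpolant, with coefficients $\alpha$, so that $\alpha^\top H\alpha\le\|f\|^2_{\mathcal H_\Theta}$. The independent functions $F_j=\sum_i\alpha_iK_j(\cdot,x_i)$ have mean $\bar f$. By (2), (5) and (7), $\mathbb E\,DF_j=\nabla\mathcal A\bar f$ exactly. The Cauchy–Schwarz inequality gives
$$|F_j|^2+|DF_j|^2\le CT_j\,\alpha^\top H_j\alpha\le CNT_j^2.$$
The averages of $F_j$ and $DF_j$ therefore have mean square error $O(N/n)$.

It remains to replace $\alpha$ by $\hat\alpha$. The correction has feature-space norm $|\hat H^{-1/2}(H-\hat H)\alpha|$, which tends to zero by (14). Its values and slopes are at most $C(n^{-1}\sum_jT_j)^{1/2}$ times that norm. As in Theorem 5.1, $\bar f\to f$ and $\nabla\mathcal A\bar f\to\nabla\mathcal Af$, which completes the proof. ∎

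## 6 Logistic regression

### 6.1 Preliminaries

Draw independent inputs from a positive density $p$ on $\mathbb S$. Give them labels $\chi\in\{\pm1\}$ with $\mathbb P(\chi=1\mid x)=(1+e^{-f(x)})^{-1}$, where $f$ is smooth. For either empirical kernel, let $\psi_{\rm ker}$ minimize
$$\frac1N\sum_{i=1}^N\ln\big(1+e^{-\chi_i\psi(x_i)}\big)+\frac\lambda2\|\psi\|_{\rm ker}^2.\tag{15}$$

At a test pair $(x,\chi)$, let $\mathcal B=\{\delta\perp x:|\delta|\le r\}$ and $x[\delta]=(x+\delta)/|x+\delta|$. The projected gradient attack [23] on $\psi$ starts from $\delta_0=0$ or from a uniformly random point of $\mathcal B$. It iterates
$$\delta_{j+1}=\operatorname{proj}_{\mathcal B}\big(\delta_j-s_j\,\chi\,P_xD\psi(x[\delta_j])\big).\tag{16}$$
We allow arbitrary adaptive step sizes $s_j\ge0$, so a slope that is merely small gives no protection.

### 6.2 A consistency lemma

**Lemma 6.1.** *Let $\tau>0$. For every sufficiently small $\lambda$, there are $N_0$ and $\varepsilon_0>0$ such that the following holds. If $N\ge N_0$ and $\varepsilon\le\varepsilon_0$, then with probability at least $1-\tau$, for all admissible $\theta$, the functions*
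$$\psi_{\rm CK}-f,\qquad D\psi_{\rm CK}-\nabla f,\qquad \psi_{\rm NTK}-f,\qquad D\psi_{\rm NTK}-\nabla\mathcal Af$$
*are uniformly bounded by $\tau$.*

No relation between the width and the sample size is required.

**Proof.** Let $K$ be $\Sigma$ or $\Theta$. The population logistic risk $R$ is convex and continuous on $\mathcal H_K$, and $f$ is its unique minimizer. The minimizer $f_\lambda$ of $R+\frac\lambda2\|\cdot\|^2$ satisfies
$$\|f_\lambda\|\le\|f\|,\qquad R(f_\lambda)\le R(f)+\tfrac\lambda2\|f\|^2.$$
So $f_\lambda\to f$ weakly as $\lambda\to0$, and the norm bound makes the convergence strong.

Let $\psi_K$ minimize (15) over $\mathcal H_K$. The gradient of (15) at $f_\lambda$ is an average of independent centred vectors, with mean square at most $K(1)/N$. Strong convexity gives
$$\mathbb E\|\psi_K-f_\lambda\|^2\le K(1)/(\lambda^2N).$$
By (12) and Theorem 4.2(c), it now suffices to make (13) small uniformly in $N$.

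Let $w_i\in[-1,1]$ be the derivative of the $i$-th loss at $\psi_K(x_i)$. Stationarity gives $\alpha=-w/(\lambda N)$. Likewise $\hat\alpha=-\hat w/(\lambda N)$ for the empirical kernel, so $\|\hat\alpha\|_1\le1/\lambda$. The loss derivative is increasing and $\frac14$-Lipschitz, and $H\succeq0$. Hence
$$4|w-\hat w|^2\le-\frac{(w-\hat w)^\top\big(H(w-\hat w)+(H-\hat H)\hat w\big)}{\lambda N}\le\frac{C\varepsilon^{1/4}\sqrt N}{\lambda}\,|w-\hat w|.$$
It follows that $\|\hat\alpha-\alpha\|_1\le C\varepsilon^{1/4}/\lambda^2$. ∎

### 6.3 Performance under attack

Write $\xi_i(x)=x\cdot e_i$ for the coordinates. We take
$$f=M\big(\xi_1+\sin(\omega\xi_2)\big),\qquad r=8/\omega.$$

**Theorem 6.1.** *For every $\tau\in(0,1)$ there are $M$ and $d_*$ with the following property. Fix $d\ge d_*$, a sufficiently large $\omega$, and any density $0<p\le3$. Take $\lambda$ sufficiently small, and then $N$ sufficiently large and $\varepsilon$ sufficiently small. With probability at least $1-\tau$ over the initialization, training set, test pair and starting point:*

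1. *Both surrogates classify $x$ correctly.*
2. *The NTK surrogate classifies every iterate of the attack (16) on it correctly, whatever the step sizes and the number of steps.*
3. *One step of suitable length along the CK slope, from $\delta_0=0$, reaches a point $x[\delta]$ with $\delta\in\mathcal B$ that both surrogates misclassify.*

**Proof.** For $0<a\le1/200$, consider the event
$$\begin{gathered}|\xi_1(x)|,\ |\xi_2(x)|\le a^2,\qquad |\delta_0\cdot e_2|\le a^2r,\\ |\sin\omega\xi_2(x)|,\ |\cos\omega\xi_2(x)|\ge a,\qquad \chi=\operatorname{sign}\sin\omega\xi_2(x).\end{gathered}\tag{17}$$
By Chebyshev's inequality, the first line fails with probability at most $7/(da^4)$. Under the uniform measure, $\omega\xi_2$ equidistributes modulo $2\pi$ as $\omega\to\infty$. Since $p\le3$, the two trigonometric conditions fail with probability at most $6a$ for large $\omega$. Given these conditions, the label condition fails with probability at most $e^{-Ma/2}$. Choose $a$, and then $M$ and $d_*$, so that (17) has probability at least $1-\tau/2$.

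For each $\omega$, apply Lemma 6.1 with tolerance $\min(\tau/2,\ Ma/8,\ Mm_1a^2/4)$. On (17) we have $\chi f(x)\ge Ma/2$, which proves the first claim.

By the Riemann–Lebesgue lemma, $\sin\omega\xi_2$ tends weakly to zero. Theorem 4.2(c) then gives $\nabla\mathcal Af\to Mm_1\nabla\xi_1$ uniformly as $\omega\to\infty$. Also $|P_xe_1-e_1|\le a^2$. For large $\omega$ and every $\delta\in\mathcal B$, we therefore have
$$P_xD\psi_{\rm NTK}(x[\delta])=Mm_1(e_1+\zeta),\qquad |\zeta|\le2a^2.$$
Every step of (16) thus lies in the convex cone
$$\mathcal C=\{-\chi s(e_1+\zeta):s\ge0,\ |\zeta|\le2a^2\},$$
whose elements satisfy $|w\cdot e_2|\le3a^2|w|$.

Projection onto $\mathcal B$ multiplies a vector by a number in $(0,1]$. By induction, $\delta_j=c_j\delta_0+w_j$ with $c_j\in[0,1]$ and $w_j\in\mathcal C$. This forces $|w_j|\le2r$, and so $|\delta_j\cdot e_2|\le7a^2r$. Since $|x[\delta]-x-\delta|\le r^2/2$, the phase $\omega\xi_2$ moves by at most $56a^2+32/\omega\le a/2$. Hence
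$$\chi f(x[\delta_j])\ge M(a/2-a^2-r)\ge Ma/4$$
for every $j$. This proves the second claim.

Finally, $D\psi_{\rm CK}(x)$ is within $2M$ of $M\omega\cos(\omega\xi_2(x))P_xe_2$. For large $\omega$, the unit vector $v$ along $-\chi D\psi_{\rm CK}(x)$ has $|v\cdot e_2|\ge0.9$. As $s$ runs over $[0,r]$, the phase at $x[sv]$ moves by at least $7.2-32/\omega>2\pi$. It therefore passes a point where $\sin\omega\xi_2=-\chi$. There $\chi f\le-M/2$, and both surrogates are wrong. ∎

**Remark 6.1.** The density may be concentrated on the half of the sphere where $\xi_1$ and $\sin\omega\xi_2$ have the same sign. Then $\operatorname{sign}\xi_1$ is an accurate classifier that is robust at radius $r$. The NTK surrogate displays the gradient direction of this robust classifier while basing its decisions on the oscillating feature.

## 7 Application to shallow networks

Let $L=1$ and $\beta=0$. Then $\Sigma=\kappa_1$ and $\Theta=\kappa_1+t\kappa_0$. Direct differentiation gives $\Delta\kappa_1=\kappa_1-(d+1)t\kappa_0$, and hence $(d+2-\Delta)\Sigma=(d+1)\Theta$. So (5) holds with
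$$\mathcal A=2(d+1)\,(d+2-\Delta)^{-1}.$$
By the gradient bound in (11), $\|\nabla\mathcal Ah\|_\infty\le\sqrt{2\pi(d+1)}\,\|h\|_\infty$. On the circle, $m_k=4/(k^2+3)$. A wide NTK surrogate that reproduces $\cos20\varphi$ thus has about one percent of the correct slope.

A form of the identity also holds exactly, at every width and after any amount of training.

**Theorem 7.1.** *Let $L=1$ and $\beta=0$, with arbitrary input weights $w_j\ne0$ and output weights $a_j$. For $h=\sum_i\alpha_i\mathrm{NTK}(\cdot,x_i)$, define*
$$h_c(x)=\frac1n\sum_{i,j}\alpha_i\Big(1+\frac{a_j^2}{|w_j|^2}\Big)\sigma(w_j\cdot x)\,\sigma(w_j\cdot x_i).$$
*Then, for every spherical harmonic $Y$ of degree $k$,*
$$\int Dh\cdot\nabla Y=\Lambda_k\int h_cY+d\int(h-h_c)Y.$$

**Proof.** The function $h_c$ is Lipschitz, so integration by parts gives the first term. In the contribution of neuron $j$ to (1), split $x\cdot x_i$ into its parts along and orthogonal to $w_j$. This writes $h-h_c$ as a sum of functions $\mathbf 1\{w_j\cdot x>0\}\,\ell_j(x)$, where $\ell_j$ is linear and $\ell_j(w_j)=0$. We have $-\Delta\ell_j=d\,\ell_j$, and the normal derivative of $\ell_j$ vanishes on the equator $w_j\cdot x=0$. Green's formula on each hemisphere gives the second term. ∎

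A true gradient would have $\Lambda_k$ in both terms, so the part $h-h_c$ is damped by exactly $d/\Lambda_k$. If the weights are balanced, meaning $|a_j|=|w_j|$, then $h_c=2\sum_i\alpha_i\mathrm{CK}(\cdot,x_i)$, which matches the factor $L+1$ in (8). Rescaling one neuron shows that balance holds at every local minimizer of a loss with weight decay.

## 8 Discussion

The CK was introduced in [1] as an inexpensive approximation to the NTK. For wide ReLU networks, it also determines the whole slope of the NTK. The remaining variation occurs in jumps, and at high frequencies these carry almost all of it.

This affects how the surrogates should be used. When input derivatives matter, the fitted CK surrogate supplies consistent ones and the NTK surrogate does not. The robustness of an empirical NTK classifier should also be tested with attacks that do not rely on its own slope, such as one transferred from the CK.

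Our results for deep networks assume a fully connected architecture, inputs on a sphere, and weights that move by $o(\sqrt n)$ in operator norm. We do not claim that the exponent $1/4$ is sharp, and Theorem 6.1 concerns Euclidean attacks on a constructed family of problems. The trained residual networks of [14] lie outside these assumptions. Our results offer a mechanism for the robustness measured there, but do not prove that it is the cause.
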